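# Spillovers with Top-Coded Network Links: $k$ Names Resolve $k(k+1)$ Friends

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network surveys usually cap the number of friends that a respondent may name. We ask how far true degrees can exceed a cap of $k$ before incoming and outgoing links stop identifying spillover effects. Respondents name random subsets of their friends, and network formation is unrestricted. With an unconfounded network, the effects are nonparametrically point identified for units whose degree is known to be at most $k(k+1)$. This threshold is exact: one more possible friend destroys point identification, and two more can hide the sign of the spillover. Without any degree bound or unconfoundedness, polynomial moments of the true exposure are still recovered up to a relative error of $\exp(-k^2/2+O(k))$, uniformly over networks. The order $k^2$ in the exponent cannot be improved. We give estimators for many groups and for one large network.

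## 1 Introduction

Estimates of program spillovers usually rely on reported friendships, and the reports are incomplete. Zhang (2020) shows that the incoming and outgoing links of one survey can serve as two measurements of the true degree. Using the matrix diagonalization of Hu (2008), she point identifies treatment and spillover effects when degrees are bounded by some $K$. Otherwise, her approximation error is governed by the probability $\triangle_K$ that a degree exceeds $K$.

Her rank condition requires that a unit of degree $K$ sometimes report all $K$ friends. The lists in her application, however, are top-coded at twelve, so the method cannot reach the units for whom the cap binds. Those units can still be named by any number of others. This raises the question studied here: how far beyond the cap can the two directions of a survey see?

The answer is quadratic in the cap $k$. Point identification holds up to degree $k(k+1)$ and no further. With unbounded degrees, polynomial models can be corrected with an error that does not depend on the degree distribution. For example, five names per person determine the mean degree to within $0.005\%$, whatever the distribution of the network.

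The argument rests on reciprocated links. A link reported by both of its ends occupies two places on the questionnaires and needs only one. The spare place can be passed along a chain of nominations and used to record a missing link, without losing any reported link. Counting these rearrangements backwards gives observable weights that undo the unknown reporting probabilities. Their accuracy follows from an inequality for arbitrary graphs: if everyone names $k$ random neighbors, the nominations leading from any given unit reach a reciprocated pair with probability at least $1-e^{-k(k-1)/2}$.

This paper is closest to studies of censored networks. Griffith (2022) corrects linear models under an order-invariance condition. Marray (2025) uses aggregate degree statistics obtained from an extra question or from outside data. Hoff et al. (2013) and Boucher and Houndetoungan (2025) rely on a model of network formation. Momeni and Rabbat (2017) use the same recall model as ours and exploit reciprocation, but approximate individual degrees by their mean. Lewbel, Qu and Tang (2026) use both directions of a report and need no formation model. They assume that the chance of misreporting a link does not depend on the other links, which a binding cap violates. We need no auxiliary data and no formation model. To our knowledge, neither the exact threshold nor a bias bound that is uniform over networks has been obtained before.

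Several tools come from elsewhere. The weights play the role of those of Horvitz and Thompson (1952). Moving links between their endpoints is the orientation argument of Hakimi (1965), also familiar from cuckoo hashing (Pagh and Rodler, 2004). The reciprocity inequality is proved by the switching method (McKay and Wormald, 1990). Holm et al. (2019) and Chen and Chen (2026) study the connectivity of the same random subgraphs, the latter also by switching.

Section 2 describes the model, and Section 3 the consequences of top-coding. Section 4 contains the main results. Section 5 covers estimation, Section 6 evaluates the bounds, and Section 7 concludes. Proofs are in the appendix.

## 2 Model Setup

A group $V$ of $L$ units is connected by an undirected network, whose set of links is $G$. Unit $i$ has friends $\mathcal N_i^*$, degree $\mathcal T_i^*=|\mathcal N_i^*|$, outcome $Y_i$, binary treatment $D_i$, and discrete covariates $Z_i$. Write

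$$S_i^*=\sum_{j\in\mathcal N_i^*}D_j,\qquad X_i^*=(D_i,S_i^*,\mathcal T_i^*,Z_i),\qquad W=(Y_i,D_i,Z_i)_{i\in V}.$$

The group size may be random, with $E[L]<\infty$. Expectations for a typical unit are denoted by $\bar E[\xi_i]=E[\sum_i\xi_i]/E[L]$. We assume $\bar E|Y_i|<\infty$ and set

$$m^*(x)=\bar E[Y_i\mid X_i^*=x].$$

If $Y_i=h(X_i^*,\varepsilon_i)$, with treatments that are i.i.d. and independent of the network, covariates and errors, then $m^*$ is the conditional average structural function (CASF) of Leung (2020) and Zhang (2020).

**Definition 1 (Treatment and Spillover Effects).** The treatment effect is $m^*(1,s,n,z)-m^*(0,s,n,z)$. The spillover effect is $m^*(d,s,n,z)-m^*(d,s',n,z)$.

The researcher observes $W$ and the lists of named friends $A=(\mathcal N_i)_{i\in V}$. The cap is an integer $k\ge1$.

**Assumption 1 (Top-Coded Random Recall).** Given $(G,W)$, the lists are independent, and $\mathcal N_i$ is uniform among the subsets of $\mathcal N_i^*$ of size $\mathcal T_i=\min\{k,\mathcal T_i^*\}$.

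Longer random lists can be cut at random to $k$ names, so $k$ may also be read as a guaranteed minimum effort. The assumption excludes systematically naming one's closest friends first. It also requires lists shorter than $k$ to be complete. It therefore neither contains nor is contained in Zhang's reporting model.

**Assumption 2 (Unconfounded Network).** $E[Y_i\mid G,(D_j,Z_j)_{j\in V}]=m^*(X_i^*)$.

This is a group-level version of the unconfoundedness condition in Zhang's Assumption 1. We impose it only where stated. A parameter is *point identified* if it is determined by the distribution of $(A,W)$, which can be learned from many independent groups.

## 3 Biased Effects under Top-Coding

Suppose that Assumptions 1 and 2 hold, treatments are randomized as above, and $m^*=\theta s/n$ for $n\geq1$. Among units with full lists, one more treated name raises the mean outcome by $\theta\,\bar E[1/\mathcal T_i^*\mid\mathcal T_i^*\ge k]$. Treating the lists as complete therefore multiplies $\theta$ by $\bar E[k/\mathcal T_i^*\mid\mathcal T_i^*\ge k]$. This factor depends on the degree distribution above the cap.

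Matrix diagonalization cannot recover that distribution. In the matrix $\{\Pr(\mathcal T_i=n\mid\mathcal T_i^*=n^*)\}_{n,n^*\le K}$, all columns with $n^*\ge k$ are equal. Zhang's invertibility condition (her Assumption 6) thus forces $K\le k$. Under Assumption 1, her point identification result applies only if no link is missing, and $\triangle_K$ is at least the share of censored units.

## 4 Main Results

We first construct weights that recover the true neighborhood, up to a trimming probability. We then show when this probability is positive, which yields the identification threshold. Finally, we show that it is close to one.

### 4.1 Weights from Reciprocated Links

Let $\Omega(G)$ be the set of list configurations that can occur under $G$. They are equally likely. A *profile* is a configuration that can occur under some network. For a profile $A$, let $\bar A$ be the set of links named by at least one end, and let $C=\{i:\mathcal T_i=k\}$ be the set of *capped* units. For $U\subseteq C$, define the *slack*

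$$\sigma_A(U)=k|U|-\#\{\text{links of }\bar A\text{ inside }U\}.$$

Counting the nominations made by members of $U$ gives

$$\sigma_A(U)=\#\{\text{reciprocated pairs inside }U\}+\#\{\text{nominations leaving }U\}.\tag{1}$$

Fix an integer $r\ge1$, the number of missing links for which we want room. Define the trimming indicator and its mean by

$$\tau_i(A)=1\big[\sigma_A(U)\ge\min\{|U|-1,r\}\text{ whenever }i\in U\subseteq C\big],\qquad \pi_i=E[\tau_i(A)\mid G].$$

For $J\subseteq V\setminus\{i\}$, an *extension* of $A$ is a profile $A'$ with the same list lengths and with $\bar A'=\bar A\cup\{ij:j\in J\}$. Fix any rule $\Phi_{i,J}$ that selects an extension when one exists, and selects $A$ itself if no link is new. The weight of $J$ is

$$w_{i,J}(A')=\#\{\text{profiles }A:\ \tau_i(A)=1,\ \Phi_{i,J}(A)=A'\}.$$

It is computed from the observed lists alone.

**Example 4.1.** Let $k=r=1$ and let $G$ be the path $1-2-3-4$. There are four profiles. The link $23$ is missed only when 2 names 1 and 3 names 4. In that profile 2 can name 3 instead, because 1 already reports the link $12$. With this rule, $w_{2,\{3\}}$ is two on the modified profile, zero on the original, and one on the other two. Its mean is one.

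For a function $g(y,d,s,n,z)$, put $g_i(J)=g(Y_i,D_i,\sum_{j\in J}D_j,|J|,Z_i)$ and

$$\nabla g_i(J)=\sum_{I\subseteq J}(-1)^{|J\setminus I|}g_i(I),\qquad \hat g_i=\sum_J\nabla g_i(J)\,w_{i,J}(A).$$

When taking unconditional expectations, we require $\bar E\sum_{J\subseteq\mathcal N_i^*}|\nabla g_i(J)|<\infty$. For polynomials this is an ordinary moment condition on outcomes and degrees.

**Theorem 4.1 (Recovery of the True Neighborhood).** *Under Assumption 1,*

$$E[w_{i,J}(A)\mid G,W]=\pi_i\,1[J\subseteq\mathcal N_i^*]\qquad\text{if }|J|\le r\text{ or }\mathcal T_i^*\le k+r.$$

*Consequently,*

$$E[\hat g_i\mid G,W]=\pi_i\,g(Y_i,X_i^*)\tag{2}$$

*if $\mathcal T_i^*\le k+r$, or if $g$ is a polynomial of total degree at most $r$ in $(s,n)$.*

The unknown factor $\pi_i$ is the same for every $J$. The alternating sums in $\hat g_i$ therefore do not amplify the trimming error. Trimming only reweights units according to their true network.

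### 4.2 Identification of the CASF

Under Assumption 2, such reweighting leaves $m^*$ unchanged as long as the weights are positive.

**Theorem 4.2 (Positivity).** *Under Assumption 1, if $r\le k^2$, then $\pi_i>0$ for every unit of every network.*

**Theorem 4.3 (Exact Identification Threshold).** *Let Assumptions 1 and 2 hold, and suppose it is known that $\mathcal T_i^*\le K$ whenever $Z_i=z$.*

*(a) If $K\le k(k+1)$, then $m^*(x)$ is point identified at every $x=(d,s,n,z)$ of positive probability. With $r=k^2$ and $g$ the indicator of the cell $x$,*

$$m^*(x)=\bar E[Y_i\hat g_i]\big/\bar E[\hat g_i].$$

*(b) If $K\ge k(k+1)+1$, there are two observationally equivalent structures with different spillover effects at degree $k$ and covariate value $z$. If $K\ge k(k+1)+2$, these effects can have opposite signs. In both structures, treatments are i.i.d., errors are independent of everything else, and all degrees are at most $K+1$.*

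Part (a) places no restriction on the degrees of units with other covariate values. It says that about $\sqrt K$ names suffice for degrees up to $K$, and part (b) says that they are needed.

The threshold comes from networks in which many units share the same $k$ popular friends. Those units fill their lists with the popular ones. The only spare places are then the $k^2$ places on the popular units' own lists. Together with a unit's own $k$ places, they can hold $k(k+1)$ of its links.

The covariate in part (b) matters only to lower order. Without covariates, the largest common degree bound that guarantees identification lies between $k^2+k$ and $k^2+2k+3$ (Remark B.1).

### 4.3 Bias with Unbounded Degrees

Positivity leaves open how much is trimmed. The next result shows that reciprocated links are almost always within reach.

**Theorem 4.4 (Reciprocity Inequality).** *In a finite graph, let each member of a set $C$ independently name a uniform $k$-subset of its neighbors. Fix $o\in C$. Let $\mathcal R$ consist of $o$ and all units reachable from it by nominations, and let $\rho$ be the number of reciprocated pairs inside $\mathcal R$. For every $U\subseteq C$ with $\Pr(\mathcal R=U)>0$ and every $t\in(0,1]$,*

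$$E[t^{\rho}\mid\mathcal R=U]\le\exp\Big\{-\binom k2(1-t)\Big\}.$$

*In particular, $\Pr(\mathcal R\subseteq C,\ \rho=0)\le e^{-k(k-1)/2}$.*

The bound involves neither the degrees nor the size of the graph. Its leading constant is best possible. On a large complete graph, the usual factorial-moment calculation shows that the total number of reciprocated pairs is asymptotically Poisson with mean $k^2/2$.

**Theorem 4.5 (Trimming Probability).** *Under Assumption 1, the following hold for every unit of every network.*

*(a) If $r\le k$, then*

$$1-\pi_i\le\epsilon_{k,r}:=k^{r-1}\exp\Big\{-\binom{k-r+1}2\Big\}.$$

*(b) If $r\le k^2/64$ and $L\le e^{k/2}$, then $1-\pi_i\le\exp(k-k^2/25)$.*

To state the consequences for regressions, let $\varphi_i=\varphi(X_i^*)$ be a vector of regressors. Suppose $\bar E[Y_i^2]<\infty$ and $\Sigma=\bar E[\varphi_i\varphi_i']$ is finite and nonsingular. Let $\theta^0$ and $u_i$ be the coefficient and residual of the infeasible regression of $Y_i$ on $\varphi_i$. Its feasible counterpart is

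$$\theta^\pi=\bar E\big[\widehat{\varphi\varphi'}_i\big]^{-1}\,\bar E\big[\widehat{\varphi y}_i\big],$$

where hats apply entry by entry.

**Corollary 4.6 (Uniform Bias Bounds).** *Let Assumption 1 hold, let $r\le k^2$, and suppose (2) applies to the functions below. In (a) and (b), let $\epsilon<1$ be an upper bound on $1-\pi_i$.*

*(a) If $g\ge0$, then $(1-\epsilon)\,\bar E[g(Y_i,X_i^*)]\le\bar E[\hat g_i]\le\bar E[g(Y_i,X_i^*)]$.*

*(b) $\|\Sigma^{1/2}(\theta^\pi-\theta^0)\|\le\frac{\epsilon}{1-\epsilon}\,\bar E[u_i^2]^{1/2}$.*

*(c) If Assumption 2 holds and $m^*=\varphi'\theta^0$, then $\theta^\pi=\theta^0$.*

For polynomials of a fixed degree, (a) and (b) give an error of $\exp(-k^2/2+O(k))$ without a degree bound and without Assumption 2. Part (c) point identifies polynomial CASFs of degree up to $k^2/2$ when network degrees are unbounded.

There is also a nonparametric consequence. Suppose $k\ge8$, degrees are at most $k+\lfloor k^2/64\rfloor$, and $L\le e^{k/2}$. Applying (a) to indicators identifies the whole distribution of $(Y_i,X_i^*)$ within total variation distance $\exp(k-k^2/25)$, even if the network is confounded.

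No method can improve the order of the exponent, even for the mean degree.

**Proposition 4.7 (Lower Bound).** *For every $k$, there are two observationally equivalent structures, satisfying Assumptions 1 and 2, whose mean degrees differ by a factor of at least $1+2^{-8k(k+1)}$.*

Zhang leaves connections such as friends of friends to future research. Under top-coding, the construction covers counts of them.

**Proposition 4.8 (Higher-Order Connections).** *Let Assumption 1 hold and let $r\le k$. For every set $F$ of at most $r$ potential links, there is an observable $w_F\ge0$ with $E[w_F\mid G,W]=\pi_F\,1[F\subseteq G]$, where $1-r\epsilon_{k,r}\le\pi_F\le1$.*

## 5 Estimation and Inference

Given $M$ independent and identically distributed groups, define

$$\hat\theta=\Big(\sum\widehat{\varphi\varphi'}_i\Big)^{-1}\sum\widehat{\varphi y}_i,$$

where the sums run over all sampled units. Taking $\varphi$ to be a vector of cell indicators estimates the CASF nonparametrically.

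**Theorem 5.1 (Many Groups).** *Under the maintained conditions of Corollary 4.6, $\hat\theta\to\theta^\pi$ almost surely as $M\to\infty$. If $L$ and $\varphi$ are bounded, then*

$$\sqrt M(\hat\theta-\theta^\pi)\overset d\to N(0,\Gamma^{-1}\Lambda\Gamma^{-1}),$$

*where $\Gamma=E\sum_{i\in V}\widehat{\varphi\varphi'}_i$ and $\Lambda=\mathrm{Var}\sum_{i\in V}\big(\widehat{\varphi y}_i-\widehat{\varphi\varphi'}_i\,\theta^\pi\big)$.*

In a single large network, we restrict the rearrangements to a radius $R$ around each unit.

**Theorem 5.2 (One Network).** *Let Assumption 1 hold, let $r\le k$, and let all degrees be at most $\Delta$, which may be arbitrarily large relative to $k$. For each integer $R\ge1$ there are observable weights with the following property. For every polynomial $g$ of degree at most $r$ in $(s,n)$, the resulting statistics satisfy*

$$E[\hat g_i^R\mid G,W]=\pi_i^R\,g(Y_i,X_i^*),\qquad 0\le1-\pi_i^R\le\epsilon_{k,r}+k^{r-1}(1-1/\Delta)^R,$$

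$$\mathrm{Var}\Big(\frac1L\sum_i\hat g_i^R\,\Big|\,G,W\Big)\le\frac{c(\Delta,R)}{L^2}\sum_i\max_{J\subseteq\mathcal N_i^*}g_i(J)^2 .$$

## 6 Numerical Illustration

The table evaluates Theorems 4.3 and 4.5(a). Bounds are rounded up, and a dash marks a bound that is uninformative or does not apply.

| Cap $k$ | Degree threshold | $\epsilon_{k,1}$ | $\epsilon_{k,2}$ | $\epsilon_{k,4}$ |
|---|---|---|---|---|
| 3 | 12 | $0.05$ | – | – |
| 5 | 30 | $4.6\times10^{-5}$ | $0.013$ | – |
| 10 | 110 | $2.9\times10^{-20}$ | $2.4\times10^{-15}$ | $7.6\times10^{-7}$ |
| 12 | 156 | $2.2\times10^{-29}$ | $1.6\times10^{-23}$ | $4.1\times10^{-13}$ |

The mean degree requires $r=1$, and a regression that is linear in $(S_i^*,\mathcal T_i^*)$ requires $r=2$. Zhang's Model 2, which includes $S_i^{*2}$, requires $r=4$. The last row uses the cap in her application. It concerns top-coding only, whereas those data also contain unmatched names.

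## 7 Conclusion

Under random recall and an unconfounded network, $k$ names identify spillover effects for units with up to $k(k+1)$ friends, and this threshold is exact. On arbitrary networks, the worst-case relative uncertainty that the cap leaves about the mean degree is $\exp(-\Theta(k^2))$. An upper bound of the same form holds for polynomial regressions.

These results concern identification and bias. The weights can have large variance, particularly near the threshold, and we have not shown that they can be computed efficiently. Choosing the extension rule to minimize variance is an open problem. So is allowing respondents to favor their closest friends.

## Appendix A: Lemmas

**Lemma A.1 (Hakimi, 1965).** *Let $k_v$ be nonnegative integers. The links of a finite graph can each be assigned to one endpoint, with at most $k_v$ assigned to $v$, if and only if every vertex set $U$ contains at most $\sum_{v\in U}k_v$ links.*

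This is Hall's marriage theorem, applied with $k_v$ copies of each $v$.

**Lemma A.2 (Extension).** *Let $A\in\Omega(G)$ and $F\subseteq G$. If every $U\subseteq C$ contains at most $\sigma_A(U)$ links of $F\setminus\bar A$, then some $A'\in\Omega(G)$ has $\bar A'=\bar A\cup F$.*

*Proof.* Keep the lists of units outside $C$. They are complete, so they record every true link with an end outside $C$. By hypothesis, each $U\subseteq C$ contains at most $k|U|$ links of $\bar A\cup F$. Lemma A.1 assigns the links inside $C$ to endpoints, at most $k$ to each. Let each capped unit name its assigned links, and fill its list to length $k$ with further names from its old list. ∎

**Lemma A.3 (Parity).** *Let $F_0$ and $F_1$ be disjoint sets of links, with $F_1$ inside a set $U$ and $|F_1|>k|U|+q$. Put*

$$\chi(G)=(-1)^{|G|}\,1[F_0\subseteq G\subseteq F_0\cup F_1].$$

*For every profile $A$ and every set $F$ of at most $q$ links, $\sum_{G\supseteq\bar A\cup F}\chi(G)=0$.*

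*Proof.* At most $k|U|$ links of $\bar A$ lie inside $U$. Hence some link of $F_1$ is outside $\bar A\cup F$. Adding or deleting that link pairs off the nonzero terms with opposite signs. ∎

## Appendix B: Proofs in Section 4

**Proof of Theorem 4.1.** A profile belongs to $\Omega(G)$ exactly when it has the list lengths prescribed by $G$ and names only links of $G$. So an extension of $A$ belongs to $\Omega(G)$ exactly when $A\in\Omega(G)$ and $J\subseteq\mathcal N_i^*$. It follows that $\sum_{A'\in\Omega(G)}w_{i,J}(A')$ is zero if $J\not\subseteq\mathcal N_i^*$. Otherwise this sum counts the $A\in\Omega(G)$ that have $\tau_i(A)=1$ and admit an extension.

Every $A\in\Omega(G)$ with $\tau_i(A)=1$ admits one. If $i\notin C$, no link is new. If $i\in C$, at most $\min\{|J|,\mathcal T_i^*-k\}\le r$ links are new. A set $U\subseteq C$ contains none of them unless $i\in U$, and then it contains at most $\min\{|U|-1,r\}$. Thus Lemma A.2 applies. Dividing by $|\Omega(G)|$ proves the first claim.

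Möbius inversion gives $\sum_{J\subseteq\mathcal N_i^*}\nabla g_i(J)=g(Y_i,X_i^*)$. If $g$ has degree at most $r$ in $(s,n)$, then $g_i$ has degree at most $r$ in the membership indicators of $J$, so $\nabla g_i(J)=0$ for $|J|>r$. This proves (2) in both cases. ∎

**Proof of Theorem 4.2.** Choose an inclusion-minimal $F\subseteq G$ in which every unit $v$ has degree at least $\mathcal T_v$. Call a unit *high* if its $F$-degree exceeds $k$. Every other unit has $F$-degree exactly $\mathcal T_v$. By minimality, no link of $F$ joins two high units.

Let each high unit name any $k$ of its $F$-neighbors, and let every other unit name all of them. This gives $A\in\Omega(G)$ with $\bar A=F$.

Take $U\subseteq C$ with $b$ high units and $c$ others. Charge each link inside $U$ to its non-high ends, splitting it equally if there are two. A non-high unit is charged at most $k-(k-b)_+/2$. Therefore

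$$\sigma_A(U)\ge kb+c(k-b)_+/2 .$$

There are four cases.

- If $b\ge k$, then $\sigma_A(U)\ge k^2$.
- If $b\le k-2$, then $\sigma_A(U)\ge b+c=|U|$.
- If $b=k-1$ and $c\ge2k$, then $\sigma_A(U)\ge k(k-1)+k=k^2$.
- If $b=k-1$ and $c\le2k-1$, then $\sigma_A(U)-(|U|-1)\ge k^2-2k+2-c/2\ge k^2-3k+5/2>0$.

Hence $\tau_i(A)=1$ for all $i$, and $\pi_i\ge1/|\Omega(G)|$. ∎

**Proof of Theorem 4.3.** (a) We have $\hat g_i=0$ if $Z_i\ne z$, and (2) applies if $Z_i=z$. Since $\pi_i$ is a function of $G$, Assumption 2 gives

$$\bar E[Y_i\hat g_i]=\bar E\big[\pi_iY_i1[X_i^*=x]\big]=m^*(x)\,\bar E\big[\pi_i1[X_i^*=x]\big]=m^*(x)\,\bar E[\hat g_i].$$

The last expectation is positive by Theorem 4.2.

(b) The group consists of a unit $o$, a set $H$ of $k$ units, and a set $B$ of $K$ units. Only $o$ has covariate value $z$. The allowed links join $H$ to $B$, or $o$ to $H\cup B$. Let $\mathcal G$ be the set of networks of allowed links in which all degrees are at least $k$. Let $G_0$ be the complete bipartite network between $H$ and $B\cup\{o\}$.

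*Step 1: signed measures that the survey cannot detect.* For a $K$-subset $Q\subseteq H\cup B$, let $F_1$ consist of the links from $o$ to $Q$ and from $H$ to $Q\cap B$. Let $F_0$ consist of the links from $H$ to $B\setminus Q$. Denote the function in Lemma A.3 by $\chi_Q$. With $U=\{o\}\cup H\cup(Q\cap B)$,

$$|F_1|-k|U|=K-k(k+1).$$

The lemma therefore applies with $q=0$, and with $q=1$ if $K\ge k(k+1)+2$. In any $G\in\mathcal G$, a member of $B$ that is not linked to $o$ is linked to all of $H$. Hence

$$\chi_Q(G)=(-1)^{|G|}\,1[\mathcal N_o^*\subseteq Q]\qquad\text{for }G\in\mathcal G.$$

*Step 2: isolating one network.* Put

$$c_Q=\sum_{I\subseteq H\setminus Q}(-1)^{|I|}\binom{K-|I|}{K-k}^{-1}.$$

Let $J\subseteq H\cup B$ have $k$ elements. The number of $K$-sets that contain $J$ and avoid $I$ is $\binom{K-|I|}{K-k}1[I\cap J=\emptyset]$. Thus

$$\sum_{Q\supseteq J}c_Q=\sum_{I\subseteq H\setminus J}(-1)^{|I|}=1[J=H].$$

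Define $\psi=(-1)^{|G_0|}\sum_Qc_Q\chi_Q$ on $\mathcal G$. The only member of $\mathcal G$ with $\mathcal N_o^*=H$ is $G_0$. So $\psi(G_0)=1$, and $\psi$ vanishes on every other network with $\mathcal T_o^*=k$. It also vanishes when $\mathcal T_o^*>K$.

If all lists of $A$ have length $k$, every network of allowed links that contains $\bar A$ is in $\mathcal G$. Step 1 then gives

$$\sum_{G\supseteq\bar A}\psi(G)=0,\qquad\text{and}\qquad\sum_{G\supseteq\bar A}\psi(G)S_o^*=0\ \text{ if }K\ge k(k+1)+2.\tag{3}$$

The second identity holds for every treatment vector, because $S_o^*=\sum_jD_j1[oj\in G]$.

*Step 3: the two structures.* Set $\nu_1=|\psi|$ and $\nu_2=|\psi|+\psi$. In structure $a\in\{1,2\}$, network $G$ has probability $\nu_a(G)|\Omega(G)|/c$. The normalizing constant $c$ is common to both structures, as summing (3) over $A$ shows. A profile has probability $c^{-1}\sum_{G\supseteq\bar A}\nu_a(G)$, which by (3) does not depend on $a$.

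Draw i.i.d. nondegenerate treatments. Let all outcomes other than $Y_o$ be zero. Let $Y_o=1[\varepsilon_o\le m_a(X_o^*)]$, where $\varepsilon_o$ is an independent uniform variable on $[0,1]$ and

$$m_a(d,s,n,z)=\frac12+\frac{s}{8K}\big(b_a1[n=k]-\gamma\big),\qquad b_1=4,\quad b_2=2.$$

Take $\gamma=0$ if $K=k(k+1)+1$, and $\gamma=3$ otherwise. Then $0\le m_a\le1$, and Assumption 2 holds.

Given the treatments, the probability of observing $A$ and $Y_o=1$ is $c^{-1}\sum_{G\supseteq\bar A}\nu_a(G)m_a(X_o^*)$. The constant term and the $\gamma$ term agree across structures by (3). The remaining term involves only $G_0$, and it agrees because $b_1\nu_1(G_0)=b_2\nu_2(G_0)=4$. The structures are therefore observationally equivalent.

At degree $k$, the effect of one more treated friend is $(b_a-\gamma)/(8K)$. These two values differ, and they have opposite signs when $\gamma=3$. ∎

**Remark B.1 (No Covariates).** Take $|B|=k(k+1)+1$ and allow only the links between $B$ and $H\cup\{o\}$. Attach $k+2$ fixed friends of degree one to $o$, and $k+3$ to each member of $H$. Let $\mathcal G$ require degree at least $k$ in $B$.

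Degree $k+2$ then occurs only at $o$, and only in the unique network $G_0$ where $o$ has no link to $B$. By Lemma A.3, $\psi(G)=(-1)^{|G|-|G_0|}$ satisfies the first identity in (3) for every profile that can occur. Step 3 applies with $m_a=b_as1[n=k+2]/(4k+8)$ for all units. No degree exceeds $k^2+2k+4$.

**Proof of Theorem 4.4.** Let $n=|U|\ge2$. Let $\Omega_U$ be the set of configurations of the lists of $U$ for which $\mathcal R=U$. They are equally likely. Put $f(t)=\sum_{A\in\Omega_U}t^{\rho(A)}$. We prove that

$$2f'(t)\ge k(k-1)f(t),\qquad0<t\le1.\tag{4}$$

Integrating $f'/f$ from $t$ to $1$ gives the first claim. Letting $t\downarrow0$ and averaging over $U$ gives the second.

*Step 1: weighted triples.* Explore $A$ from $o$ by breadth-first search, breaking ties by a fixed order of the units. A nomination is a *tree nomination* if it discovers a new unit. Let $c_v$ be the number of tree nominations made by $v$, so that $\sum_vc_v=n-1$. There are $kn-n+1$ non-tree nominations, and $o$ makes none of them.

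Consider triples $(u,v,w)$ such that $u$ names $v$ and $v\to w$ is a non-tree nomination. We allow $w=u$. Give the triple weight $c_w/(n-1)$ if $u\to v$ is a tree nomination, and weight $1/(n-1)$ otherwise. Every $v\ne o$ has exactly one parent, so the total weight is

$$\sum_{v\to w\text{ non-tree}}\frac{c_w}{n-1}+\sum_{u\to v\text{ non-tree}}\frac{k-c_v}{n-1}=\frac{k(kn-n+1)}{n-1}\ge k(k-1).\tag{5}$$

*Step 2: switching.* Map $(A,u,v,w)$ to $(A',u,v)$ as follows. If $v$ already names $u$, put $A'=A$. Otherwise replace $w$ by $u$ in the list of $v$.

The new name is a neighbor of $v$. All tree nominations survive and all nominations stay in $U$, so $A'\in\Omega_U$. The pair $u,v$ is reciprocated in $A'$. Also $\rho(A')\le\rho(A)+1$, and hence $t^{\rho(A)}\le t^{\rho(A')-1}$.

*Step 3: each image receives weight at most one.* Fix $(A',u,v)$. For each $w\in U\setminus\{v\}$ there is at most one preimage. It is $A'$ itself if $v$ names $w$ in $A'$. Otherwise it is obtained by replacing $u$ with $w$ in the list of $v$.

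The search determines the parent of $v$ before reading the list of $v$. So $u$ is that parent in a preimage exactly when it is in $A'$.

- If $u$ is not the parent, there are at most $n-1$ preimages, each of weight $1/(n-1)$.
- If $u$ is the parent, then both $u$ and $w$ are discovered before the list of $v$ is read. Exchanging them leaves the search tree unchanged. All preimages thus share the tree of $A'$, and their total weight is at most $\sum_wc_w/(n-1)=1$.

Each $A'$ has $2\rho(A')$ ordered reciprocated pairs. Multiplying (5) by $t^{\rho(A)}$ and summing over $A$ therefore gives

$$k(k-1)f(t)\le\sum_{A'\in\Omega_U}2\rho(A')\,t^{\rho(A')-1}=2f'(t),$$

which is (4). ∎

**Proof of Theorem 4.5.** For $U\subseteq C$, *mark* every nomination leaving $U$ and one nomination from each reciprocated pair inside $U$. By (1) there are $\sigma_A(U)$ marks. We shorten the lists at random so as to delete them. A uniform $k'$-subset of $\ell$ names avoids $c$ marked names with probability

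$$\prod_{j=0}^{c-1}\Big(1-\frac{k'}{\ell-j}\Big).\tag{6}$$

(a) We prove the stronger bound

$$\Pr\big(\sigma_A(U)<r\text{ for some }U\text{ with }i\in U\subseteq C\ \big|\ G\big)\le\epsilon_{k,r}.\tag{7}$$

Independently shorten every capped list to $k'=k-r+1$ random names. The shortened lists are independent uniform $k'$-subsets of the true neighborhoods.

On the event in (7), choose such a set $U$. It has at most $r-1$ marks, and each factor in (6) is at least $1/k$. So all marks are deleted with conditional probability at least $k^{-(r-1)}$. In that case, the set reachable from $i$ through the shortened lists lies in $U\subseteq C$ and has no reciprocated pair. By Theorem 4.4, this has unconditional probability at most $\exp\{-\binom{k'}2\}$, which proves (7).

(b) If $\tau_i(A)=0$, some $U\subseteq C$ has $\sigma_A(U)<\min\{|U|-1,r\}$. Let $B$ be the set of its members that make more than $k/8$ marked nominations. Then $|B|\le8r/k\le k/8$ and $|B|\le\sigma_A(U)<|U|$. Choose $o\in U\setminus B$. There are at most $L^{1+k/8}$ possible pairs $(o,B)$.

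Fix such a pair, and consider the event that it arises from some $U$ in this way. Every unit of $C\setminus B$ has $\ell\ge7k/8$ names outside $B$. Retain $k'=\lfloor k/2\rfloor$ of them at random. By symmetry, the resulting lists are unconditionally independent and uniform in the network with $B$ deleted.

On the event, each member of $U\setminus B$ has at most $k/8$ marks, so each factor in (6) is at least $1/3$. All their marks are deleted with conditional probability at least $3^{-r}$. The set reachable from $o$ then lies in $U\setminus B$ and has no reciprocated pair. Theorem 4.4 and a union bound over $(o,B)$ give

$$1-\pi_i\le L^{1+k/8}\,3^r\exp\Big\{-\binom{\lfloor k/2\rfloor}2\Big\}.$$

The logarithm of the right side is at most

$$\frac k2+\frac{k^2}{16}+\frac{k^2\log3}{64}-\frac{(k-1)(k-3)}8\le k-\frac{k^2}{25}.\qquad∎$$

**Proof of Corollary 4.6.** Part (a) follows from (2). By Theorem 4.2, $\bar E[\pi_i\varphi_i\varphi_i']$ is nonsingular. By (2), the difference $\delta=\theta^\pi-\theta^0$ solves

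$$\bar E[\pi_i\varphi_i\varphi_i']\,\delta=\bar E[\pi_i\varphi_iu_i].$$

Under the conditions of (c), the right side is zero. For (b), use $\bar E[\varphi_iu_i]=0$ and the Cauchy–Schwarz inequality:

$$(1-\epsilon)\,\delta'\Sigma\delta\le\bar E[(\pi_i-1)\,\delta'\varphi_i\,u_i]\le\epsilon\,(\delta'\Sigma\delta)^{1/2}\,\bar E[u_i^2]^{1/2}.\qquad∎$$

**Proof of Proposition 4.7.** Place $L=2k+2$ units on a circle. Let $F_1$ join each unit to the next $k$ units clockwise, and add one link between antipodal units. Then $|F_1|=kL+1$.

Let $\mathcal G$ be the set of subnetworks of $F_1$ with all degrees at least $k$, and put $c=\sum_{G\in\mathcal G}|\Omega(G)|$. Set all outcomes to zero and define, for $G\in\mathcal G$,

$$P_\pm(G)=\big(1\pm(-1)^{|F_1\setminus G|}\big)\,|\Omega(G)|/c.$$

By Lemma A.3, these are probability distributions that induce the same distribution of $A$. Their expected numbers of links differ by

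$$\frac2c\sum_{A\in\Omega(F_1)}\ \sum_{\bar A\subseteq G\subseteq F_1}(-1)^{|F_1\setminus G|}\,|G|.$$

The inner sum is one if $|F_1\setminus\bar A|=1$, and zero if $|F_1\setminus\bar A|\ge2$. The first case occurs when everyone names the next $k$ units clockwise. So the difference is at least $2/c$.

Now $c\le2^{kL+1}\binom{2k+1}k^L\le2^{3kL+1}$, and both expectations are at most $kL+1\le2^{kL}$. Their ratio is therefore at least $1+2^{-4kL}=1+2^{-8k(k+1)}$. ∎

**Proof of Proposition 4.8.** Fix a rule that maps $A$ to a profile with the same list lengths and link set $\bar A\cup F$, whenever one exists. Let $w_F$ count preimages. As in Theorem 4.1, its conditional mean is $1[F\subseteq G]$ times the probability that the rule is defined.

For $F\subseteq G$, choose one endpoint of each link of $F$. By Lemma A.2, the rule can fail only if some $U\subseteq C$ with $\sigma_A(U)<r$ contains a chosen endpoint. Apply (7) to each of these endpoints. ∎

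## Appendix C: Proofs in Section 5

**Proof of Theorem 5.1.** The weights are nonnegative, so Theorem 4.1 gives $\bar E|\hat g_i|\le\bar E\sum_{J\subseteq\mathcal N_i^*}|\nabla g_i(J)|<\infty$. The strong law applies to the group totals, and $\Gamma$ is nonsingular by Theorem 4.2. This proves consistency.

If $L$ is bounded, so are the weights. The group totals of $\widehat{\varphi y}_i-\widehat{\varphi\varphi'}_i\,\theta^\pi$ are then i.i.d. with mean zero and finite variance. The central limit theorem and Slutsky's theorem complete the proof. ∎

**Proof of Theorem 5.2.** For $i\notin C$, use the weight $1[J\subseteq\mathcal N_i]$, so that $\pi_i^R=1$. Now let $i\in C$.

*Step 1: local weights.* Let $B$ be the set of units reachable from $i$ by at most $R$ nominations without leaving $C$. Let $f_v$ be the number of nominations from $v\in B$ to $C\setminus B$. For $U\subseteq B$, put

$$\sigma_A^R(U)=\sigma_A(U)-\sum_{v\in U}f_v,$$

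which is nonnegative by (1). Set $\tau_i^R(A)=1$ if $\sigma_A^R(U)\ge r$ whenever $i\in U\subseteq B$, and let $\pi_i^R=E[\tau_i^R(A)\mid G]$.

If $\tau_i^R(A)=1$, Lemma A.1 applies to the links of $\bar A$ inside $B$ with capacities $k-f_v-r1[v=i]$. For $|J|\le r$, let each $v\in B$ name its assigned links and its $f_v$ old names in $C\setminus B$, and let $i$ also name $J$. Fill these lists from the old lists, and leave all other lists unchanged. Make every choice by a fixed rule that reads only the lists of $B$ and the set $C$.

The result has link set $\bar A\cup\{ij:j\in J\}$. Count its preimages with $\tau_i^R=1$ to define the weights. The argument for Theorem 4.1 gives the stated conditional mean.

*Step 2: variance.* Every preimage of a profile in $\Omega(G)$ is in $\Omega(G)$, and differs from it only within true distance $R$ of $i$. Given $G$, each weight is therefore a function of the lists in that ball. It is bounded by the number of their possible configurations, which is bounded in terms of $(\Delta,R)$.

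Hence $|\hat g_i^R|\le c'(\Delta,R)\max_{J\subseteq\mathcal N_i^*}|g_i(J)|$. Statistics of units more than $2R$ apart are conditionally independent. Summing the remaining covariances proves the variance bound.

*Step 3: trimming.* If $\tau_i^R(A)=0$, choose $U$ with $i\in U\subseteq B$ and $\sigma_A^R(U)<r$. Mark nominations as in Theorem 4.5, omitting those that go to $C\setminus B$. Shorten the capped lists to $k'=k-r+1$ names. With conditional probability at least $k^{-(r-1)}$, no mark survives.

In that case, every unit within $R$ steps of $i$ in the shortened lists lies in $U$. This follows by induction, because a unit reached within $R-1$ steps through $C$ names nobody in $C\setminus B$. Moreover, $U$ has no reciprocated pair in the shortened lists.

One of two events must then occur.

- The whole reachable set lies in $C$ and has no reciprocated pair. By Theorem 4.4, this has probability at most $\exp\{-\binom{k'}2\}$.
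- The first $R$ units after $i$ in a breadth-first search are all capped, and none names its parent. Each capped unit names its parent with conditional probability at least $1/\Delta$ when its list is read. So this has probability at most $(1-1/\Delta)^R$.

Adding the two bounds and multiplying by $k^{r-1}$ proves the bound on $1-\pi_i^R$. ∎
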